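# Timely Broadcasting with Uncoded Caching: A Square-Root Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rate and age of information (AoI) on an $M$-user packet erasure broadcast channel with feedback, when users cache only uncoded data and discard what they cannot decode on reception. Caches are unlimited, and the encoder may split packets and use nonlinear zero-error codes. (i) For independent erasures with arbitrary probabilities, we determine the rate region within a factor $9/4$. (ii) For exchangeable erasures, we find the maximum sum-rate exactly. (iii) If each user receives with probability $p$, then under any correlation the sum-rate is at most $p(1+\frac12\sqrt{M-1})$ and the average AoI is at least $(1-o(1))\sqrt M/p$. For independent, identically distributed (i.i.d.) erasures, the worst-case rate loss relative to capacity is a factor $(2+o(1))\sqrt M/\ln M$. (iv) For i.i.d. erasures with $Mp\to0$, arrivals in every slot and very long packets, one policy asymptotically attains the rate limit and comes within a factor $3$ of the AoI bound.

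## I. Introduction

Monitoring and control applications need data that is both fresh and plentiful. Freshness is commonly measured by the age of information [2], and Kadota et al. [3] designed schedulers that keep it small on unreliable downlinks. Chen and Saeedi Bidokhti [4] showed that XORing overheard packets can reduce the age of two users.

Chen, Liu, Wang and Saeedi Bidokhti [1] extended this approach to $M$ users with rate constraints. Their main class of policies uses *uncoded caching*: users store the packets that they decode, and the encoder XORs packets along cliques of side information. The limits of this class are left undetermined. The upper bound on age in [1] is stated for rates in a set $C^{uncoded}$ that is not characterized. The rate-based lower bound is evaluated at the channel capacity, which ignores the restriction on caches. In the three-user example of [1], the restriction costs about four percent of the rate.

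The capacity of symmetric channels was found by Wang [5] and by Gatzianas, Georgiadis and Tassiulas [6], with schemes that store coded packets. With uncoded caches, the standard scheme is the multi-user ARQ of Larsson and Johansson [7], which falls short of capacity for three users [5]. Larsson et al. [8] modified the retransmission rule to help weak links. Shifrin et al. [9] learned clique policies and compared them with the bound of [5]. We know of no earlier converse for general $M$ that exploits uncoded caching on this channel. Converses for uncoded placement exist in coded caching [10], [11], where caches are small but are filled for free. Here they are unlimited, but must be filled adaptively over the channel.

The resulting tradeoff is easy to describe for weak links with reception probability $p$. A packet can join a clique of size $\ell$ only after $\ell-1$ other users hold it, which takes about $\ell/(Mp)$ repetitions. Delivery then takes about $1/(\ell p)$ slots per packet. The sum is smallest at $\ell=\sqrt M$, where the gain over time-sharing is $\sqrt M/2$. We prove that no code does asymptotically better, even though one coded transmission can deliver some data while filling caches with other data.

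The contributions are as follows.

1. We give an outer bound on the rate region for every erasure law. For independent erasures, repetitions and clique XORs of whole packets achieve $4/9$ of it (Theorem 1).
2. We find the exact maximum sum-rate for exchangeable erasures (Theorem 2), and show that multi-user ARQ attains it on a range of i.i.d. channels (Corollary 1).
3. We prove the square-root limit and determine the worst-case loss relative to capacity on i.i.d. channels (Theorem 3).
4. We derive a lower bound on age (Theorem 4). For unit weights and i.i.d. erasures with $p\le1/M$, it exceeds the capacity-based bound of [1] by at least order $\sqrt M/\ln M$. On these channels, with long packets and moderate rate targets, it is tight up to a constant (Theorem 5).

Several tools are borrowed. Lemma 1 is the acyclic-set bound of index coding [12]. Averaging it over uniform orderings is the method of [10], [11], and the resulting coefficient $m/(s+m)$ appears in [13]. Our schemes use Vandermonde multicasts as in [14] and the delivery rule of decentralized coded caching [15]. The new step in the converse is to treat a random ordering, possibly nonuniform, as a system of prices, and to bound the total price that a single bit pays on its way to its user.

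### A. Notation

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{j\le n}1/j$ and $x^+=\max\{x,0\}$. Vectors are underlined and sets are calligraphic.

## II. System Model

There are $M\ge2$ users. At the start of each slot, a packet of $F$ bits is generated for user $i$, its *owner*, with probability $\theta_i>0$, independently of everything else. The encoder broadcasts $F$ bits per slot.

The set $\mathcal R(k)$ of users who receive slot $k$ is fed back at the end of that slot. These sets are independent copies of a random set $\mathcal R$, and $p_i=1-\epsilon_i=\Pr(i\in\mathcal R)>0$. Erasures are *independent* if the events $\{i\in\mathcal R\}$ are independent, and *i.i.d.* if in addition $p_i=p=1-\epsilon$ for all $i$. They are *exchangeable* if the law of $\mathcal R$ is invariant under permutations of the users.

### A. Uncoded Caching

The *history* in slot $k$ consists of the arrival times so far, the past feedback and a random seed. It does not include packet contents. Headers that describe the encoder's choices are free.

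**Definition 1.** In a policy with *uncoded caching*, each user holds a set of source bits, initially empty. In slot $k$, as a function of the history, the encoder chooses

- an arbitrary map from the source bits generated so far to $X(k)\in\{0,1\}^F$, and
- for each user $j$, a set of source bits that $j$ does not hold, said to be *offered* to $j$.

For all packet contents, $X(k)$ and the bits held by $j$ must determine the bits offered to $j$. If $j\in\mathcal R(k)$, it adds the offered bits to its cache. It retains nothing else of $X(k)$. A packet is *delivered* once its owner holds all of its bits.

As in [1], the virtual queue $Q_{i,\mathcal S}$ contains the undelivered data of user $i$ that is held by exactly the users in $\mathcal S$.

A *clique policy* sends only XORs of whole packets, one for each user $i$ in some set $\mathcal T$, where the packet of $i$ is held by all of $\mathcal T\setminus\{i\}$. We do not require $\mathcal T$ to be maximal, so an overheard packet may be repeated uncoded. The uncoded-caching policies of [1] form a subclass, and all our converses apply to them.

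### B. Age and Rate

Let $N_i(K)$ count the packets delivered to user $i$ in the first $K$ slots. The rate of user $i$ is $r_i=\liminf_K\mathbb E[N_i(K)]/K$. A policy *meets* $\underline q\ge0$ if $r_i\ge q_i$ for all $i$.

The age starts at $h_i(1)=1$. If the newest packet delivered to user $i$ in slot $k$ was generated in slot $k'$, then $h_i(k+1)=\min\{h_i(k)+1,\,k+1-k'\}$. If there is no delivery, $h_i(k+1)=h_i(k)+1$. For weights $\alpha_i>0$, put

$$J=\limsup_{K\to\infty}\frac1{MK}\sum_{k=1}^K\sum_{i=1}^M\alpha_i\,\mathbb E[h_i(k)].$$

Let $J(\underline q)$ be the infimum of $J$ over all packet lengths $F$ and all policies with uncoded caching that meet $\underline q$.

Let $\mathcal C_{\rm u}$ be the closure of the set of vectors met by such policies when every $\theta_i=1$. Define $\mathcal C_{\rm cl}$ in the same way for clique policies. The maximum sum-rates in these regions are $R_{\rm u}$ and $R_{\rm cl}$.

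For comparison, when coded packets may be stored, the sum-capacity under i.i.d. erasures is [5, Propositions 1 and 4], [6]

$$C=\frac{M}{\sum_{j=1}^M(1-\epsilon^j)^{-1}}.\tag{1}$$

## III. Coding Actions with Uncoded Caching

### A. The Price of an Action

For a source bit in a given slot, let $\mathcal S$ be the set of users who hold it and $\mathcal L$ the set to whom it is offered. Let $\sigma$ be a list of distinct users, not necessarily all of them. We say that $\sigma$ *charges* the bit if $\sigma$ meets $\mathcal S\cup\mathcal L$ and its first entry in this union lies in $\mathcal L$.

**Lemma 1.** In any slot, any list charges at most $F$ bits.

*Proof.* Fix the values of all uncharged bits. Assign each charged bit to the first listed user to whom it is offered. Every charged bit held by a listed user is then assigned to an earlier user. Going down the list, we can therefore reconstruct each user's cache and decode from $X(k)$ the bits assigned to that user. Thus the $F$-bit string $X(k)$ is an injective function of the charged bits. ∎

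Now let $\sigma$ be random, and define the *price* $c(\mathcal S,\mathcal L)$ as the probability that $\sigma$ charges the bit. By Lemma 1, the prices in any slot sum to at most $F$.

**Lemma 2.** Suppose that functions $V_i$ on subsets of $[M]$ satisfy $0\le V_i(\mathcal S)\le V_i(\varnothing)$ and vanish when $i\in\mathcal S$. Suppose also that, for all disjoint $\mathcal S,\mathcal L$ with $i\notin\mathcal S$ and $\mathcal L\ne\varnothing$,

$$V_i(\mathcal S)-\mathbb E\big[V_i(\mathcal S\cup(\mathcal L\cap\mathcal R))\big]\le c(\mathcal S,\mathcal L).\tag{2}$$

Then every policy with uncoded caching satisfies $\sum_iV_i(\varnothing)\,\mathbb E[N_i(K)]\le K$ for all $K$.

*Proof.* Define the progress of a bit with owner $i$ and holders $\mathcal S$ as $V_i(\varnothing)-V_i(\mathcal S)$. It is nonnegative, and it is zero on arrival. Since $\mathcal R(k)$ is independent of the history, (2) and Lemma 1 show that the expected total progress grows by at most $F$ per slot. Each packet delivered to user $i$ contributes $FV_i(\varnothing)$. ∎

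### B. The Rate Region

For a given numbering of the users, set $P_0=0$ and

$$P_i=\Big(\sum_{j\le i}p_j^2\Big)^{1/2},\qquad U_i=\min\{1,\;p_i+\sqrt2\,P_{i-1}\}.$$

Let $\mathcal O$ be the set of $\underline q\ge0$ such that

$$\sum_{i=1}^M\frac{q_i}{U_i}\le1\qquad\text{for every numbering of the users.}\tag{3}$$

**Theorem 1.** For every erasure law, $\mathcal C_{\rm u}\subset\mathcal O$. For independent erasures,

$$\tfrac49\,\mathcal O\subset\mathcal C_{\rm cl}\subset\mathcal C_{\rm u}\subset\mathcal O.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The outer bound of [5], [6] has the form (3), with $\Pr(\mathcal R\cap[i]\neq\varnothing)$ in place of $U_i$. On weak independent links, that probability is close to $p_1+\dots+p_i$. Up to a constant, uncoded caching replaces this sum by the Euclidean norm of $(p_1,\dots,p_i)$.

### C. Symmetric Networks

For exchangeable erasures, let $a_m(t)=\Pr(1\notin\mathcal R,\ |\mathcal R\cap[m]|=t)$. Note that $a_m(0)<1$. For $s=M-1,\dots,0$, define

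$$v_s=\min_{1\le m\le M-s}\ \frac{\frac{m}{s+m}+\sum_{t=1}^{m-1}a_m(t)\,v_{s+t}}{1-a_m(0)}.\tag{4}$$

This is the least expected price of delivering a bit that has $s$ holders, when offering it to $m$ users costs $m/(s+m)$.

**Theorem 2.** For exchangeable erasures, $R_{\rm u}=1/v_0$. This sum-rate is approached with equal rates by linear codes with $F=M!\lceil\log_2M\rceil$.

*Proof.* See Appendix B. ∎

Multi-user ARQ repeats each packet until some user receives it, and then sends clique XORs.

**Corollary 1.** For i.i.d. erasures with $\epsilon\le M/(2M-2)$, multi-user ARQ has the largest sum-rate among all policies with uncoded caching, and

$$\frac1{R_{\rm u}}=\frac1{R_{\rm cl}}=\frac{\epsilon}{Mp^2}+\frac{1-\epsilon^M/p}{1-\epsilon^M}.\tag{5}$$

*Proof.* See Appendix C. ∎

**Theorem 3.** If $p_i=p$ for all $i$, then for every joint erasure law,

$$R_{\rm u}\le p\Big(1+\tfrac12\sqrt{M-1}\Big).\tag{6}$$

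For i.i.d. erasures,

$$R_{\rm cl}\ge\frac{p\sqrt M}{2+p\sqrt M}\tag{7}$$

and

$$\frac{2M}{H_M(2+\sqrt{M-1})}\le\sup_{0\le\epsilon<1}\frac{C}{R_{\rm u}}\le1+\frac{2\sqrt M}{H_M}.\tag{8}$$

*Proof.* See Appendix D. ∎

Both sides of (8) are $(2+o(1))\sqrt M/\ln M$. If $M\to\infty$ and $p\sqrt M\to0$, then (6) and (7) agree to first order. On such i.i.d. channels, splitting packets and using nonlinear codes give no first-order sum-rate gain over clique policies.

## IV. Lower Bound on Age

Define

$$\Lambda(\underline q)=\inf\Big\{\frac1{2M}\sum_{i=1}^M\alpha_i\Big(1+\frac1{\rho_i}\Big):\ \underline\rho\in\mathcal O,\ q_i\le\rho_i\le\theta_i\text{ for all }i\Big\}.$$

**Theorem 4.** For every erasure law and all arrival rates, $J(\underline q)\ge\Lambda(\underline q)$. If $p_i=p$ for all $i$, then also

$$J(\underline q)\ge\frac{\big(\sum_i\sqrt{\alpha_i}\big)^2}{Mp\,(2+\sqrt{M-1})}.\tag{9}$$

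*Proof.* See Appendix E. ∎

For unit weights, (9) is $(1-o(1))\sqrt M/p$. Under i.i.d. erasures, the rate-based bound of [1] evaluated at (1) is $\frac12+\frac12\sum_j(1-\epsilon^j)^{-1}$. This is only $O((\ln M)/p)$ when $p\le1/M$.

**Theorem 5.** Let the erasures be i.i.d. with $p\le1/M$.

(a) There is an absolute constant $c_0$ such that, for all weights and arrival rates, and all targets with $3\underline q\in\mathcal O$ and $q_i<\theta_i$,

$$\Lambda(\underline q)\le J(\underline q)\le c_0\,\Lambda(\underline q).$$

(b) Let $\alpha_i=\theta_i=1$, $M\to\infty$ and $Mp\to0$. Then one policy with uncoded caching has both

$$J\le(3+o(1))\frac{\sqrt M}{p}\qquad\text{and}\qquad r_i\ge(1-o(1))\frac{R_{\rm u}}M\ \text{ for all }i.$$

The policies in both parts split packets and need $F$ exponentially large in $\sqrt M/p$.

*Proof.* See Appendix F. ∎

## V. Numerical Results and Discussion

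All values in this section come from the formulas above, with i.i.d. erasures.

### A. Three Users

For $M=3$ and $\epsilon=0.6$, Corollary 1 gives $R_{\rm u}=49/90\approx0.544$, while $C\approx0.562$. The values reported in [1] are about $0.44$ and $0.46$, for a joint erasure law that is not specified there. Our values differ, but the gap is similarly small.

### B. Many Users

The table shows the sum-rate divided by the time-sharing rate $p$, in the limit $p\to0$. In this limit, multi-user ARQ gains a factor $2M/(M+1)$ and coded caching gains $M/H_M$.

| $M$ | Multi-user ARQ | Cliques, by (7) | Upper bound (6) | Coded caching |
|---|---|---|---|---|
| 16 | 1.88 | 2 | 2.94 | 4.73 |
| 100 | 1.98 | 5 | 5.97 | 19.3 |
| 10,000 | 2.00 | 50 | 51.0 | 1022 |

The small gap for three users does not persist. In fact, uncoded caching can lose almost the whole channel. For $p=M^{-3/4}$ and $M\to\infty$, (1) gives $C\to1$, whereas (6) gives $R_{\rm u}\to0$.

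## VI. Conclusion

Uncoded caching limits the sum-rate gain over time-sharing to about $\sqrt M/2$ for equally reliable users. We found the exact sum-rate for exchangeable erasures, the rate region within $9/4$ for independent erasures, and a corresponding lower bound on age. We have not shown that the age bound is tight for whole packets or for $p>1/M$. The exact region for unequal rates also remains open.

## Appendix A: Proof of Theorem 1

**Step 1: The outer bound.** Fix a numbering. Put each user $j$ in the list $\sigma$ independently with probability $\xi_j=p_j/U_j\le1$, and order the list increasingly. Let $z(\mathcal A)=\prod_{j\in\mathcal A}(1-\xi_j)$ be the probability that $\sigma$ misses $\mathcal A$. Define

$$V_i(\mathcal S)=\mathbf 1\{i\notin\mathcal S\}\,\frac{z(\mathcal S\cap[i-1])}{U_i}.$$

Since $V_i(\varnothing)=1/U_i$, Lemma 2 gives (3) once we verify (2).

Fix $i\notin\mathcal S$. Put $\mathcal A=\mathcal L\cap[i-1]$, $\zeta=1-z(\mathcal A)$ and $\chi=\mathbf 1\{i\in\mathcal L\}$. The list charges the bit whenever it misses $\mathcal S\cap[i-1]$ and meets $\mathcal L\cap[i]$. Hence

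$$c(\mathcal S,\mathcal L)\ge z(\mathcal S\cap[i-1])\,\big(\chi\xi_i+(1-\chi\xi_i)\zeta\big).$$

The left side of (2) equals $z(\mathcal S\cap[i-1])\,\kappa/U_i$, where, for independent $\sigma$ and $\mathcal R$,

$$\kappa=\Pr\big(i\in\mathcal L\cap\mathcal R\ \text{ or }\ \sigma\text{ meets }\mathcal A\cap\mathcal R\big).$$

It therefore suffices to show that

$$\kappa\le\chi p_i+(U_i-\chi p_i)\zeta.\tag{10}$$

If $U_i=1$, replace $\mathcal A\cap\mathcal R$ by $\mathcal A$ in the definition of $\kappa$. This can only increase the probability. The two events become independent, and (10) follows.

If $U_i<1$, then $U_i-\chi p_i\ge\sqrt2P_{i-1}$. The union bound gives $\kappa\le\chi p_i+\sum_{j\in\mathcal A}\xi_jp_j$, so it suffices to show that

$$\sum_{j\in\mathcal A}\xi_jp_j\le\sqrt2\,P_{i-1}\,\zeta.\tag{11}$$

For $l<i$ we have both $P_l+P_{l-1}\le p_l+2P_{l-1}$ and $P_l+P_{l-1}\le2P_{i-1}<\sqrt2$. Thus $P_l+P_{l-1}\le\sqrt2U_l$, and

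$$\xi_lp_l=\frac{P_l^2-P_{l-1}^2}{U_l}\le\sqrt2\,(P_l-P_{l-1}).$$

The left side of (11) is the expected sum of $p_j$ over the listed members of $\mathcal A$. Given that the first listed member is $j$, this expectation is at most

$$p_j+\sum_{j<l<i}\xi_lp_l\le p_j+\sqrt2\,(P_{i-1}-P_j)\le\sqrt2\,P_{i-1}.$$

Some member is listed with probability $\zeta$, which proves (11).

**Step 2: Batches.** In batch constructions, the channel is fixed, a scale $B$ tends to infinity, and $o(B)$ terms are in probability. Suppose a scheme takes $\lfloor Bq_i\rfloor$ packets of each user $i$ and delivers all but $o(B)$ of them in $\tau B+o(B)$ slots. Run it in frames of slightly more than $\tau B$ slots on the previous frame's arrivals, padding with zero packets if needed. This gives rates arbitrarily close to $\min\{q_i/\tau,\theta_i\}$.

We also use the inequality

$$1-(1-x)^n=x\sum_{j<n}(1-x)^j\ge nx(1-x)^n,\qquad0\le x\le1.\tag{12}$$

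**Step 3: Repetition followed by cliques.** Assume independent erasures, and fix $\ell\le M$ and $n\ge1$. Take $\lfloor Bp_i^2\rfloor$ packets of each user $i\le\ell$, and send each packet uncoded $n$ times. This takes at most $BnP_\ell^2$ slots.

Put $\gamma_j=1-\epsilon_j^n$, and define a probability distribution on the sets $\mathcal T\subset[\ell]$ by

$$\mu(\mathcal T)=\prod_{j\in\mathcal T}\gamma_j\prod_{j\in[\ell]\setminus\mathcal T}(1-\gamma_j).$$

Ignore the users outside $[\ell]$. For $i\in\mathcal T$, a packet of user $i$ lands in $Q_{i,\mathcal T\setminus\{i\}}$ with probability $\mu(\mathcal T)(1-\gamma_i)/\gamma_i$. By (12), this is at most $\mu(\mathcal T)/(np_i)$. The queue thus holds at most $Bp_i\mu(\mathcal T)/n+o(B)$ packets.

For each nonempty $\mathcal T$, spend $\lceil B\mu(\mathcal T)/n\rceil$ slots sending the XOR of the heads of the nonempty queues $Q_{i,\mathcal T\setminus\{i\}}$, $i\in\mathcal T$. Each packet is offered only to its owner. User $i$ receives $Bp_i\mu(\mathcal T)/n+o(B)$ of these slots, so only $o(B)$ packets remain. With the best $n$, the whole batch takes $Bg(P_\ell)+o(B)$ slots, where

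$$g(P)=\min_{n\ge1}\Big(nP^2+\frac1n\Big).$$

**Step 4: Comparison with the outer bound.** We claim that

$$g(P_\ell)\le\frac94\sum_{i\le\ell}\frac{p_i^2}{U_i}.\tag{13}$$

If $P_\ell\ge1$, then $n=1$ gives $g(P_\ell)\le2P_\ell^2$, and (13) follows from $U_i\le1$.

If $P_\ell<1$, some power of two $n\ge1$ satisfies $1/\sqrt2\le nP_\ell\le\sqrt2$. Hence $g(P_\ell)\le3P_\ell/\sqrt2$. By Cauchy–Schwarz, $p_i+\frac1{2\sqrt2}P_{i-1}\le\frac3{2\sqrt2}P_i$, so $U_i\le\frac3{2\sqrt2}(P_i+P_{i-1})$. Therefore

$$\sum_{i\le\ell}\frac{p_i^2}{U_i}\ge\frac{2\sqrt2}3\sum_{i\le\ell}(P_i-P_{i-1})=\frac{2\sqrt2}3P_\ell,$$

which again gives (13).

Now let $\underline q\in\mathcal O$. Number the users so that $y_i=q_i/p_i^2$ is nonincreasing, and put $y_{M+1}=0$. For each $\ell$, run Step 3 at scale $B(y_\ell-y_{\ell+1})$. User $i$ is delivered $Bq_i-o(B)$ packets in $\tau B+o(B)$ slots, where

$$\tau=\sum_\ell(y_\ell-y_{\ell+1})\,g(P_\ell)\le\frac94\sum_i\frac{q_i}{U_i}\le\frac94.\tag{14}$$

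By Step 2, $\frac49\underline q\in\mathcal C_{\rm cl}$. ∎

## Appendix B: Proof of Theorem 2

Recursion (4) is equivalent to

$$v_s\le\frac m{s+m}+\sum_{t=0}^{m-1}a_m(t)\,v_{s+t},\qquad1\le m\le M-s,\tag{15}$$

with equality for some $m=m_s$.

**Step 1: Monotonicity.** We show that $v_{s+1}\le v_s$ by downward induction on $s$. Put $m=m_s$ and $m'=\min\{m,M-s-1\}$. Let $Z=|\mathcal R\cap[m]|$ and $Z'=|\mathcal R\cap[m']|$. Then $Z'\le Z\le Z'+1$ and $\frac{m'}{s+1+m'}\le\frac m{s+m}$. Subtracting the equality for $(s,m)$ from (15) for $(s+1,m')$ gives

$$v_{s+1}-v_s\le\mathbb E\big[\mathbf 1\{1\notin\mathcal R\}(v_{s+1+Z'}-v_{s+Z})\big]\le a_m(0)\,(v_{s+1}-v_s).$$

The last step holds because the terms with $Z\ge1$ are nonpositive by induction. Since $a_m(0)<1$, the claim follows.

**Step 2: Converse.** Let $\sigma$ be a uniformly random permutation of $[M]$. Then $c(\mathcal S,\mathcal L)=m/(s+m)$, where $s=|\mathcal S|$ and $m=|\mathcal L|$. Take $V_i(\mathcal S)=v_{|\mathcal S|}$ for $i\notin\mathcal S$, and zero otherwise. By Step 1, $0\le V_i(\mathcal S)\le v_0$.

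If $i\in\mathcal L$, exchangeability shows that the expectation in (2) is the sum in (15). If $i\notin\mathcal L$, it is $\mathbb E[v_{s+|\mathcal R\cap[m]|}]$, which is at least that sum. So (2) holds, and Lemma 2 gives $R_{\rm u}\le1/v_0$.

**Step 3: Achievability.** View a packet as $f=M!$ symbols of the field with $2^{\lceil\log_2M\rceil}$ elements, and take $B$ packets per user. The queues $Q_{i,\mathcal S}$ now contain symbols, and we call $|\mathcal S|$ their *level*. Run phases $s=0,\dots,M-1$.

In phase $s$, put $m=m_s$ and $n=s+m$. In each slot, draw a uniformly random list $(u_0,\dots,u_{n-1})$ of distinct users, with indices taken modulo $n$. For each $t$, take a block of $f/m$ symbols from the queue with owner $u_t$ and holders $\{u_{t+m},\dots,u_{t+n-1}\}$. Offer this block to $u_t,\dots,u_{t+m-1}$.

Transmit $m$ linear combinations of the $n$ blocks, given by an $m\times n$ Vandermonde matrix with distinct nodes. This uses $f$ symbols. Each listed user holds $s$ of the blocks and can solve for the other $m$, so the action obeys Definition 1. End the phase when some queue of level $s$ has fewer than $f/m$ symbols.

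Within a phase, the changes in the queue lengths are bounded and i.i.d. over slots, and their law is invariant under permutations of the users. Every queue of level $s$ has strictly negative drift. By the law of large numbers and induction on $s$, each phase lasts $O(B)$ slots, and queues of a common level have equal lengths up to $o(B)$. Phase $s$ therefore leaves $o(B)$ symbols on level $s$, and later phases add none. All but $o(B)$ packets are delivered.

To count the slots, give each undelivered symbol on level $s$ the value $v_s/f$. A slot of phase $s$ offers $nf/m$ symbols. By equality in (15), each of them loses value $m/(nf)$ in expectation. The total value thus falls by one per slot in expectation, from $MBv_0$ to $o(B)$. By the law of large numbers, the batch takes $MBv_0+o(B)$ slots. Step 2 of Appendix A completes the proof. ∎

## Appendix C: Proof of Corollary 1

We check that $v_s=1/(p(s+1))$ solves (15) for $s\ge1$. Equality holds at $m=1$. For $m\ge2$, put $w=s+1\ge2$ and $d=m-1\le M-2$. With $Z\sim\mathrm{Bin}(d,p)$, Jensen's inequality gives

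$$\sum_ta_m(t)\,v_{s+t}=\frac\epsilon p\,\mathbb E\Big[\frac1{w+Z}\Big]\ge\frac{\epsilon}{p(w+pd)}.$$

It suffices to show that

$$\frac1w\le\frac{p(d+1)}{w+d}+\frac\epsilon{w+pd},$$

which rearranges to $(w-1)(w+pd)\ge\epsilon(w+d)$. Since $w\ge2$, this follows from $pw\ge(1-2p)d$. That inequality holds because $d\le M-2$ and $p\ge(M-2)/(2M-2)$.

For $s=0$, every price equals one. By monotonicity, the right side of (15) is then smallest at $m=M$. For $Z\sim\mathrm{Bin}(M-1,p)$ we have $\mathbb E[1/(1+Z)]=(1-\epsilon^M)/(Mp)$, so

$$(1-\epsilon^M)\,v_0=1+\frac\epsilon p\Big(\frac{1-\epsilon^M}{Mp}-\epsilon^{M-1}\Big).$$

This is the expression in (5).

For these choices of $m_s$, the scheme of Appendix B needs no splitting. In phase $0$, sending one whole packet of a random user has the same expected effect as the stated action. In the later phases $m=1$, and the action is a clique XOR of whole packets. This is multi-user ARQ. ∎

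## Appendix D: Proof of Theorem 3

Put $x=1+\sqrt{M-1}$, so that $x^2=2x+M-2\le2M$. Let $\sigma$ be a uniformly random permutation, and define

$$u(s)=\frac{(2x-1-s)^+}{x^2},\qquad V_i(\mathcal S)=\mathbf 1\{i\notin\mathcal S\}\,\frac{u(|\mathcal S|)}p.$$

To verify (2), let $s=|\mathcal S|$ and $m=|\mathcal L|$. We may assume that $u(s)>0$. Single out one member of $\mathcal L$, choosing the owner if it belongs to $\mathcal L$. Adding this user to the holders lowers $V_i$ by at most $u(s)/p$. Adding any other member lowers it by at most $1/(px^2)$. Each member receives with probability $p$, so under any joint law it suffices to show that

$$u(s)+\frac{m-1}{x^2}\le\frac m{s+m},\qquad1\le m\le M-s.$$

The left side is affine in $m$ and the right side is concave, so we check only the endpoints. At $m=1$, the inequality is $(x-s-1)^2\ge0$. At $m=M-s$, it reads $1-2s/x^2\le1-s/M$, which holds because $x^2\le2M$. Lemma 2 now gives

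$$\frac1K\sum_i\mathbb E[N_i(K)]\le\frac{px^2}{2x-1}\le\frac{p(x+1)}2,\tag{16}$$

and (6) follows.

For (7), use Step 3 of Appendix A with $\ell=M$, $P=p\sqrt M$ and $n=\lceil1/P\rceil$. Then $g(P)\le P^2+2P$, and the sum-rate is $P^2/g(P)\ge P/(2+P)$.

By (1), $C\le\min\{1,Mp/H_M\}$. Together with (7), this gives $C/R_{\rm u}\le C(1+2/P)\le1+2\sqrt M/H_M$. Finally, $C/p\to M/H_M$ as $p\to0$, and (6) gives the other half of (8). ∎

## Appendix E: Proof of Theorem 4

We use the usual relation between age and the number of deliveries [3]. The deliveries to user $i$ cut the first $K$ slots into at most $N_i(K)+1$ runs. A run of length $I$ contributes at least $I(I+1)/2$ to $\sum_kh_i(k)$. The Cauchy–Schwarz and Jensen inequalities give

$$\frac1K\sum_{k\le K}\mathbb E[h_i(k)]\ge\frac12+\frac{K}{2(\mathbb E[N_i(K)]+1)}.$$

Take a policy that meets $\underline q$, and a sequence of horizons along which $\mathbb E[N_i(K)]/K\to\rho_i$ for all $i$. Then $q_i\le\rho_i\le\theta_i$ and

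$$J\ge\frac1{2M}\sum_i\alpha_i\Big(1+\frac1{\rho_i}\Big).$$

Lemma 2 holds at every horizon, so Step 1 of Appendix A gives $\underline\rho\in\mathcal O$. This proves the first claim. For (9), combine (16) with $\sum_i\alpha_i/\rho_i\ge(\sum_i\sqrt{\alpha_i})^2/\sum_i\rho_i$. ∎

## Appendix F: Proof of Theorem 5

Large batches make the data stale. We replace them by short rounds that carry one packet per user.

**Lemma 3.** Consider $m$ users with i.i.d. erasures and an integer $T\ge1$. Put $n=\lceil\sqrt m\rceil$ and $p'=p/(1+mp)$. If $m^T$ divides $F$, there is a round of $2T$ slots with uncoded caching that delivers one packet to each user, except with probability at most

$$\eta=2m\Pr\big(\mathrm{Bin}(T,p')<n\big).$$

*Proof.* Split each packet into $m^T$ equal pieces, indexed by $\omega\in[m]^T$. In slot $t\le T$, send uncoded the pieces with $\omega_t=1$ from all $m$ packets. These total $F$ bits. If any of the $m$ users receives the slot, credit it to one such user, chosen uniformly. By (12), a given user is credited with probability $(1-\epsilon^m)/m\ge p'$, independently over slots.

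Suppose that every user $j$ is credited with at least $n$ slots, and let $\mathcal D_j$ be the first $n$ of them. Give the index $\omega$ the label

$$\{j:\ \omega_t=1\text{ for some }t\in\mathcal D_j\}.$$

Every user in the label holds piece $\omega$ of every packet. The sets $\mathcal D_j$ are disjoint, so the fraction of indices with label $\mathcal T$ is exactly

$$\mu(\mathcal T)=\gamma^{|\mathcal T|}(1-\gamma)^{m-|\mathcal T|},\qquad\gamma=1-(1-1/m)^n.$$

By (12), $(1-\gamma)/\gamma\le m/n\le n$. For $i\in\mathcal T$, the part of packet $i$ with label $\mathcal T\setminus\{i\}$ can therefore be cut into $n$ chunks of at most $F\mu(\mathcal T)$ bits each.

In each of the last $T$ slots, reserve $F\mu(\mathcal T)$ bits for each nonempty $\mathcal T$. In those bits, send the XOR of the next undelivered chunks of the users in $\mathcal T$, padded with zeros. Each reception lets user $i$ decode one chunk for every $\mathcal T\ni i$, so $n$ receptions complete its packet. A union bound over the users and the two halves of the round gives $\eta$. ∎

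Suppose that consecutive rounds start every $D$ slots, each using the newest packets available at its start. A packet may be reused if no newer one has arrived. The success events in Lemma 3 are independent across rounds and independent of the arrivals. The last successful round is therefore at most $1/(1-\eta)$ rounds back in expectation. Its packet had expected age at most $1/\theta_i$ when that round began. Hence the long-run average age of user $i$ is at most

$$\frac1{\theta_i}+D\Big(\frac12+\frac1{1-\eta}\Big).\tag{17}$$

We bound $\eta$ by the Chernoff inequality: a binomial variable with mean $\nu\ge n$ is below $n$ with probability at most $\exp(-(\nu-n)^2/(2\nu))$.

**Part (a).** The lower bound is Theorem 4. For the upper bound, note that $3\underline q\in\mathcal O$ gives $\tau\le3/4$ in (14). The clique scheme thus meets $\underline q$ using four of every five slots. We use every fifth slot for rounds. The two schemes keep separate records, and extra cached bits harm neither.

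Let $\underline\rho$ attain $\Lambda(\underline0)$, and number the users so that $\rho_1\ge\dots\ge\rho_M>0$. Since $U_i\le p\sqrt{3i}$, (3) gives $\sum_i\rho_i/\sqrt i\le\sqrt3\,p$. For each $\ell\ge0$ with $2^\ell\le M$, define

$$\mathcal G_\ell=\{i\in[M]:2^\ell\le i<2^{\ell+1}\},\qquad x_\ell=\frac{2^{\ell/2}\rho_{2^\ell}}p.$$

By monotonicity, $px_\ell\le2\sum_{2^{\ell-1}<i\le2^\ell}\rho_i/\sqrt i$, so $\sum_\ell x_\ell\le2\sqrt3<4$.

Choose a power of two $d_\ell\in[4/x_\ell,8/x_\ell)$. Then $\sum_\ell1/d_\ell\le1$. By Kraft's inequality, the reserved slots contain disjoint arithmetic progressions with differences $5d_\ell$, one for each group.

On its progression, group $\mathcal G_\ell$ runs Lemma 3 with $m=|\mathcal G_\ell|\le2^\ell$ and $T=\lceil16n/p\rceil$. Take $F$ divisible by $m^T$ for every group. Since $p'\ge p/2$, we have $\eta\le2n^2e^{-3n}<1/2$. For $i\in\mathcal G_\ell$,

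$$D=10\,Td_\ell=O(1/\rho_{2^\ell})=O(1/\rho_i),$$

with absolute constants. As $\rho_i\le\theta_i$, (17) gives $J\le c_0\Lambda(\underline0)\le c_0\Lambda(\underline q)$.

**Part (b).** Use every slot for rounds with $m=M$ and

$$T=\big\lceil(1+M^{-1/8})\,n/p'\big\rceil=(1+o(1))\frac{\sqrt M}p.$$

Then $\eta\le2M\exp(-M^{1/4}/4)\to0$. With $D=2T$, (17) gives $J\le(3+o(1))\sqrt M/p$. Since $\theta_i=1$, every successful round delivers a new packet to every user. Thus

$$r_i\ge\frac{1-\eta}{2T}=(1-o(1))\frac{p}{2\sqrt M},$$

which by (6) is at least $(1-o(1))R_{\rm u}/M$. ∎
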